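# Characterizing Distribution Independent Learning from Correlations: Two Singular Values Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from approximate correlations with the target concept is well understood when the input distribution is known. Szörényi characterized strong learnability in that case by the size of almost equiangular systems of concepts, and asked for a characterization when the distribution is unknown. With an unknown distribution the model is weaker than Kearns' Statistical Query model, and it captures distribution independent evolvability in the sense of Valiant. We answer the question. Give each concept its own distribution and form the normalized signed matrix of the resulting system. Up to an arbitrarily small loss, accuracy $\gamma$ can be reached query-efficiently if and only if no such matrix has first singular value at most $\gamma$ and negligible second singular value. A dual notion characterizes learning with any prescribed query class, and hence proper learning. As an example, we show that a family closed under permuting and fixing variables is evolvable under all distributions if and only if its concepts depend on a bounded number of variables. We also show that boosting fails when the distribution is known, which corrects a bound stated in the literature.

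## 1 Introduction

In the *Statistical Query* (SQ) model of Kearns [13], the learner sees approximate expectations instead of examples. The simplest such statistic is the correlation of a hypothesis with the target, or equivalently its error rate. If the distribution is known, these *correlation queries* are as strong as general ones [6], and their power is well understood. Weak learnability is governed by the largest almost orthogonal system in the class [4, 21]. Strong learnability was characterized by Simon [18], Feldman [10] and Szörényi [19]. The last of these characterizations is especially simple: the only obstacle is a large system of concepts whose pairwise correlations are almost equal and bounded away from 1.

The paper [19] ends by asking for a characterization in the *distribution independent* case. Here correlation queries form a model of their own, because they give the learner no direct way to measure the distribution. Feldman [7] showed that this model is equivalent to Valiant's evolvability [20] under all distributions, and that weak learnability in it amounts to having a large margin. Margin does not determine strong learnability, however. Conjunctions have a large margin, and yet they are not strongly learnable [9]. The proof in [9] introduces a parameter that bounds the learning complexity from below, and further lower bounds are given in [12]. To our knowledge, no characterization of strong learnability was available.

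We give one. Choose a prior on the concepts and a separate input distribution for each concept. This defines a distribution $w$ on pairs $(f,x)$, with marginals $w_{\mathcal F}$ and $w_X$, and a matrix

$$A_w(f,x)=\frac{f(x)\,w(f,x)}{\sqrt{w_{\mathcal F}(f)\,w_X(x)}}\ .$$

Let $d_1(\mathcal F,\gamma)$ be the supremum of $1/\sigma_2(A_w)$ subject to $\sigma_1(A_w)\le\gamma$. Our main result has two halves.

- Accuracy $\gamma-\epsilon$ can be reached deterministically, with the number of queries and the inverse tolerance polynomial in $d_1(\mathcal F,\gamma)$, $1/\epsilon$ and $\log(|\mathcal F||X|)$.
- To reach accuracy $\gamma+\epsilon$, even with randomization, one of these two resources must be at least $(\epsilon^2d_1(\mathcal F,\gamma))^{\Omega(1)}$.

Thus the first singular value determines the attainable accuracy, and the second determines the cost of exceeding it. The almost equiangular systems of [19] are the special case in which all concepts share one distribution.

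The proof passes through a second notion, the *balanced weight*. It makes sense for every query class, and it also characterizes proper learning, which can be exponentially harder than improper learning here [19].

We also revisit the relation of weak and strong learning for known distributions. Section 4 of [19] states that a class with small SQ dimension under every distribution is strongly learnable under every known distribution. We show that this is false, and that the gap can be exponential.

As in [19], we count queries and ignore running time. Our lower bounds therefore rule out evolvability, whereas our general upper bound only shows that there is no information theoretic obstacle to it.

**Related models.** Correlation queries go back to learning by distances [3], and the analysis of consistent learners in [19] has been extended to general interactive estimation [5]. For Kearns' unrestricted queries, Feldman [11] characterized the complexity of arbitrary statistical problems, including distribution independent learning; see also the separation in [15]. That is a different complexity measure: for conjunctions it is polynomial, while ours is not.

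Several ideas below come from earlier work. Running a learner against a reference measure, and combining minimax duality with an iterative learner, come from [9–11]. Eigenvalue arguments for SQ lower bounds are due to Yang [21]. Grothendieck's inequality was used to relate discrepancy to margin in [14], and to pass from small discrepancy to a spectral gap after deleting vertices in [1].

**Organization of the paper.** Section 2 defines the model. Section 3 introduces the matrices $A_w$ and treats weak learning. Section 4 contains the counterexample on boosting, and Sect. 5 the characterization. Section 6 compares $d_1$ with earlier notions, and Sect. 7 applies it to families closed under permuting and fixing variables. Section 8 deals with restricted query classes.

## 2 Preliminaries

The domain $X$ is finite. A *concept* is a map $X\to\{-1,1\}$, and $\mathcal C(X)$ is the set of all concepts. For a distribution $\mathcal D$ on $X$, let $\langle f,g\rangle_{\mathcal D}=\sum_x\mathcal D(x)f(x)g(x)$.

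Fix a concept class $\mathcal F$ and a query class $\mathcal H$ with $\mathcal F\subseteq\mathcal H\subseteq\mathcal C(X)$. The target $f^*\in\mathcal F$ and the distribution $\mathcal D$ are both unknown. A query $h\in\mathcal H$ with *tolerance* $\tau$ is answered by an arbitrary number within $\tau$ of $\langle f^*,h\rangle_{\mathcal D}$. The learner reaches *accuracy* $\gamma$ if it outputs some $h\in\mathcal H$ with $\langle f^*,h\rangle_{\mathcal D}\ge\gamma$.

Let $\mathrm{SLC}_{\mathcal F,\mathcal H}(\tau,\gamma)$ be the least number of queries with which a deterministic learner does so for all $f^*$, all $\mathcal D$ and all valid answers. We write $\mathrm{SLC}^{\mathcal D}$ when $\mathcal D$ is fixed and known, and we omit $\mathcal H$ when $\mathcal H=\mathcal C(X)$. Learning is *proper* if $\mathcal H=\mathcal F$. A *randomized* learner has to succeed with probability at least $1/2$.

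**Definition 1.** *A family $\{\mathcal F_n\}$ is* strongly learnable *with query classes $\{\mathcal H_n\}$ if, for some tolerance $\tau(n,\epsilon)$, both $1/\tau(n,\epsilon)$ and $\mathrm{SLC}_{\mathcal F_n,\mathcal H_n}(\tau(n,\epsilon),1-\epsilon)$ are bounded by a polynomial in $n$ and $1/\epsilon$.*

For families we make the usual assumption that $\log|\mathcal F_n|$ and $\log|X_n|$ are polynomially bounded.

For $\rho,p:X\to\mathbb R$ write $\rho(p)=\sum_x\rho(x)p(x)$. The answers depend on $f^*$ and $\mathcal D$ only through the signed measure $\mu=f^*\cdot\mathcal D$, since $\langle f^*,h\rangle_{\mathcal D}=\mu(h)$. Let $K_f$ be the convex set of all signed measures $f\cdot\mathcal D$. The *margin* of $p$ for $f$ is

$$\mathrm{mar}_f(p)=\min_x f(x)p(x)=\min_{\mu\in K_f}\mu(p)\ .$$

It is concave in $p$, and it changes by at most $\|g\|_\infty$ when $g$ is added to $p$.

For a matrix $E$, the singular values are $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$, padded with zeros. Let $\|E\|_\square=\max a^\top Eb$, where $a$ and $b$ range over vectors with entries $\pm1$. We use the minimax theorem for continuous concave-convex functions on compact convex sets, and the factorization form of Grothendieck's inequality, whose constant is less than 2.

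**Theorem 2 (Grothendieck; see [16]).** *For every real matrix $E$ there are probability vectors $\lambda$ on the rows and $\kappa$ on the columns such that, for all real vectors $a$ and $b$,*

$$|a^\top Eb|\le2\|E\|_\square\Big(\sum_i\lambda_ia_i^2\Big)^{1/2}\Big(\sum_j\kappa_jb_j^2\Big)^{1/2}.$$

## 3 Characterizing Weak Learnability

**Definition 3.** *A* coupling *is a distribution $w$ on $\mathcal F\times X$. Its marginals are denoted $w_{\mathcal F}$ and $w_X$. We put*

$$M_w(f,x)=f(x)w(f,x),\qquad A_w(f,x)=\frac{M_w(f,x)}{\sqrt{w_{\mathcal F}(f)w_X(x)}}\ ,$$

*leaving out of $A_w$ the rows and columns of mass zero.*

By the Cauchy–Schwarz inequality, $\sigma_1(A_w)\le1$. For sign vectors $a$ and $b$, the vectors $a\sqrt{w_{\mathcal F}}$ and $b\sqrt{w_X}$ have unit length, so $\|M_w\|_\square\le\sigma_1(A_w)$.

The next lemma goes in the other direction. It also keeps track of a rank one term without increasing its size, which will let us preserve the accuracy.

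**Lemma 4.** *Let $w$ be a coupling, $\pi$ a distribution on $\mathcal F$, and $\rho:X\to\mathbb R$. Assume that $\|\rho\|_1\le\gamma$ and $\|M_w-\pi\rho^\top\|_\square\le\delta$. Then for every $0<\epsilon\le1-\gamma$ there is a coupling $w'$ with*

$$\sigma_1(A_{w'})\le\gamma+\epsilon+\frac{6\delta}{\epsilon}\qquad\text{and}\qquad\sigma_2(A_{w'})\le\frac{6\delta}{\epsilon}\ .$$

*If $\rho=0$, then also $\sigma_1(A_{w'})\le6\delta/\epsilon$.*

*Proof.* Take $\lambda$ and $\kappa$ from Theorem 2 for $E=M_w-\pi\rho^\top$. Put $\theta=\gamma+\epsilon$ and $\eta=\epsilon/3$. For $R\subseteq\mathcal F$ and $C\subseteq X$ define

$$\Phi(R,C)=w(R\times C)-\frac{\pi(R)\,|\rho|(C)}{\theta}-\eta\lambda(R)-\eta\kappa(C)\ ,$$

where $|\rho|(C)=\sum_{x\in C}|\rho(x)|$. Then $\Phi(\mathcal F,X)\ge\epsilon/\theta-2\eta>0$. Let $(R,C)$ be an inclusion-minimal maximizer of $\Phi$. In particular $w(R\times C)>0$.

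Write $r(f)=w(\{f\}\times C)$ and $c(x)=w(R\times\{x\})$. Deleting a row or a column strictly decreases $\Phi$. Hence, for $f\in R$ and $x\in C$,

$$r(f)>\frac{\pi(f)\,|\rho|(C)}{\theta}+\eta\lambda(f),\qquad c(x)>\frac{\pi(R)\,|\rho(x)|}{\theta}+\eta\kappa(x)\ .\tag{1}$$

Let $w'$ be $w$ conditioned on $R\times C$. The normalizing constant cancels in $A_{w'}$, so $A_{w'}=B+B'$, where

$$B(f,x)=\frac{\pi(f)\rho(x)}{\sqrt{r(f)c(x)}},\qquad B'(f,x)=\frac{E(f,x)}{\sqrt{r(f)c(x)}}\ .$$

The matrix $B$ has rank at most one. It is zero if $\pi(R)|\rho|(C)=0$. Otherwise (1) gives

$$\sigma_1(B)^2=\sum_{f\in R}\frac{\pi(f)^2}{r(f)}\sum_{x\in C}\frac{\rho(x)^2}{c(x)}\le\frac{\theta\,\pi(R)}{|\rho|(C)}\cdot\frac{\theta\,|\rho|(C)}{\pi(R)}=\theta^2 .$$

For unit vectors $u$ and $v$, apply Theorem 2 to $a=u/\sqrt r$ and $b=v/\sqrt c$, extended by zeros. By (1) we have $\lambda/r\le1/\eta$ and $\kappa/c\le1/\eta$, so $|u^\top B'v|\le2\delta/\eta=6\delta/\epsilon$.

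The claims now follow from $\sigma_1(A_{w'})\le\sigma_1(B)+\sigma_1(B')$ and $\sigma_2(A_{w'})\le\sigma_1(B')$. □

Let $\mathrm{disc}(\mathcal F)=\min_w\|M_w\|_\square$. It is known that inverse polynomial accuracy can be reached query-efficiently exactly when $1/\mathrm{disc}(\mathcal F_n)$ is polynomially bounded [7, 14]. Lemma 4 with $\rho=0$, $\gamma=0$ and $\epsilon=1$ turns this into a statement about the first singular value.

**Observation 5.** $\mathrm{disc}(\mathcal F)\le\inf_w\sigma_1(A_w)\le6\,\mathrm{disc}(\mathcal F)$.

## 4 Weak and Strong Learning

With general statistical queries and an unknown distribution, weak learning implies strong learning [2]. With correlation queries it does not [9]. We now show that it also fails when the distribution is known.

Recall that $\mathrm{SQDim}^{\mathcal D}_{\mathcal F}$ is the largest $d$ for which some $d$ concepts of $\mathcal F$ have pairwise correlations in $[-1/d,1/d]$ under $\mathcal D$. Section 4 of [19] infers from [2] that, for $d=\max_{\mathcal D}\mathrm{SQDim}^{\mathcal D}_{\mathcal F}$, any constant accuracy can be reached under any known distribution using $O(d^5)$ queries of tolerance $\Omega(1/d)$. The next theorem refutes this.

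**Theorem 6.** *For every sufficiently large $N$ there is a class $\mathcal F$ of at most $N$ concepts on $N$ points such that $\mathrm{SQDim}^{\mathcal D}_{\mathcal F}\le200\ln N$ for every $\mathcal D$, while for the uniform distribution $\mathcal U$ and every $\tau<1/4$,*

$$\mathrm{SLC}^{\mathcal U}_{\mathcal F}(\tau,3/4)\ge\lfloor N^{1/3}\rfloor\tau^2/4-1\ .$$

*Proof.* Choose the values $f_i(x)$, for $1\le i,x\le N$, independently, each equal to $1$ with probability $3/4$. Put $d=\lceil200\ln N\rceil$, $m=\lfloor N^{1/3}\rfloor$ and $e_i=f_i-1/2$. With probability tending to 1, both of the following hold:

- (a) every $d\times\lceil d/2\rceil$ submatrix has average entry greater than $1/4$;
- (b) $|\langle e_i,e_j\rangle_{\mathcal U}|\le1/m$ for $1\le i<j\le m$.

Indeed, by Hoeffding's inequality (a) fails with probability at most $N^{2d}e^{-d^2/64}$, and (b) fails with probability at most $m^2e^{-\Omega(N/m^2)}$. Fix an outcome satisfying both.

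Suppose that $d$ of the concepts have pairwise correlations in $[-1/d,1/d]$ under some $\mathcal D$. Their average $g$ satisfies $\langle g,g\rangle_{\mathcal D}\le2/d$. Thus $Y=\{x:g(x)\le1/4\}$ has probability at least $1-32/d$.

Let $G$ be the $d\times d$ matrix with entries $\sum_{x\in Y}\mathcal D(x)f_i(x)f_j(x)$, indexed by these concepts. Its diagonal entries lie in $[1-32/d,1]$, and its other entries have absolute value at most $33/d$. For large $N$ it follows that

$$|Y|\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac{(d-32)^2}{d+33^2}\ge\frac d2\ .$$

This contradicts (a), so the SQ dimension is less than $d$.

By (b), the Gram matrix of $e_1,\dots,e_m$ has norm at most $9/4+1<4$. Hence $\sum_{i\le m}\langle e_i,h\rangle_{\mathcal U}^2\le4$ for every concept $h$. So at most $4/\tau^2$ indices satisfy $|\langle e_i,h\rangle_{\mathcal U}|>\tau$.

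Answer each query $h$ by $\frac12\mathbb E_{\mathcal U}[h]$. If the learner asks $q$ queries and $4(q+1)/\tau^2<m$, then some index $i$ is exceptional neither for a query nor for the output. All answers are valid for the target $f_i$, and the output has accuracy at most $1/2+\tau<3/4$. □

The result of [2] itself is not affected. The distributions produced by boosting depend on the target, so they are unknown to the weak learner even when the original distribution is known.

## 5 Characterizing Strong Learnability

**Definition 7.** *Let $d_1(\mathcal F,\gamma)$ be the supremum of $1/\sigma_2(A_w)$ over the couplings $w$ with $\sigma_1(A_w)\le\gamma$. If there is no such coupling, let $d_1(\mathcal F,\gamma)=1$.*

The learner will work with a dual notion. A *representation* of $\mathcal F$ over $\mathcal H$ is a system of functions $p_f=\sum_{h\in\mathcal H}\alpha(f,h)\,h$, one for each $f\in\mathcal F$, given by real coefficients $\alpha$. Its *weight* is $\sum_h\max_f|\alpha(f,h)|$.

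**Definition 8.** *Let $\pi$ be a distribution on $\mathcal F$. A representation is* $\pi$-balanced *if the averages $\bar\alpha(h)=\mathbb E_{f\sim\pi}\,\alpha(f,h)$ form a probability distribution on $\mathcal H$. The* balanced weight $\mathrm{bw}_{\mathcal H}(\mathcal F,\gamma)$ *is the least $W$ such that, for every $\pi$, some $\pi$-balanced representation of weight at most $W$ satisfies*

$$\mathbb E_{f\sim\pi}\,\mathrm{mar}_f(p_f)\ge\gamma\ .$$

In words, the individual functions $p_f$ may be large, but their average must be a mixture of admissible hypotheses. A balanced representation has weight at least 1. The choice $p_f=f$ shows that $\mathrm{bw}_{\mathcal H}(\mathcal F,\gamma)\le|\mathcal F|$ for $\gamma\le1$.

**Theorem 9.** *Let $0<\gamma,\epsilon\le1$ and $W\ge\mathrm{bw}_{\mathcal H}(\mathcal F,\gamma)$. Then*

$$\mathrm{SLC}_{\mathcal F,\mathcal H}(\epsilon/W,\ \gamma-8\epsilon)=O\big(W^3\epsilon^{-3}\log^2(2|\mathcal F||X|)\big)\ .$$

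*Proof.* Let $\mu=f^*\cdot\mathcal D$. The learner maintains a set $V$ of candidates, initially $\mathcal F$. It keeps no estimate of $\mathcal D$.

In each round, let $\pi$ be uniform on $V$. Take a representation as in Definition 8, and put $\bar p=\mathbb E_\pi p_f=\sum_h\bar\alpha(h)h$.

We first make the representation sparse. Let $m$ be the least integer greater than $2W^2\epsilon^{-2}\ln(4|\mathcal F||X|)$. Draw $h_1,\dots,h_m$ independently from the distribution $Q$ proportional to $\max_f|\alpha(f,h)|$, and draw $g_1,\dots,g_m$ independently from $\bar\alpha$. Set

$$\tilde p_f=\frac1m\sum_{k=1}^m\frac{\alpha(f,h_k)}{Q(h_k)}\,h_k,\qquad\tilde g=\frac1m\sum_{k=1}^mg_k\ .$$

The ratios $\alpha(f,h_k)/Q(h_k)$ lie in $[-W,W]$. By Hoeffding's inequality and a union bound over $(|\mathcal F|+1)|X|$ events, some outcome satisfies $\|\tilde g-\bar p\|_\infty\le\epsilon$ and $\|\tilde p_f-p_f\|_\infty\le\epsilon$ for all $f$. The learner fixes such an outcome and queries all the $h_k$ and $g_k$.

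If some $g_k$ receives an answer of at least $\gamma-7\epsilon$, the learner outputs it. Its accuracy is at least $\gamma-8\epsilon$.

Otherwise the learner substitutes the answers for the $h_k$ into $\tilde p_f$. This gives numbers $s_f$ with $|s_f-\mu(p_f)|\le2\epsilon$. It then deletes from $V$ every $f$ with

$$s_f<\mathrm{mar}_f(p_f)-2\epsilon\ .$$

The target is never deleted, because $\mu\in K_{f^*}$ implies $\mu(p_{f^*})\ge\mathrm{mar}_{f^*}(p_{f^*})$.

We claim that more than an $\epsilon/(2W)$ fraction of $V$ is deleted in such a round. The difference $\mu(p_f)-\mathrm{mar}_f(p_f)$ is at least $-4\epsilon$ for each surviving $f$, and at least $-2W$ for every $f$. If the claim failed, we would get

$$\mu(\bar p)\ge\gamma-4\epsilon-2W\cdot\frac{\epsilon}{2W}=\gamma-5\epsilon\ .$$

Then $\mu(g_k)\ge\gamma-6\epsilon$ for some $k$, and the learner would have stopped.

So there are at most $1+(2W/\epsilon)\ln|\mathcal F|$ rounds, each with $2m$ queries. □

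Next we show that balanced representations exist unless a coupling prevents them.

**Theorem 10.** *Let $\gamma,\epsilon>0$ with $\gamma+2\epsilon\le1$, and let $d=d_1(\mathcal F,\gamma+2\epsilon)$. Then $\mathrm{bw}_{\mathcal C(X)}(\mathcal F,\gamma)\le25d/\epsilon^2$.*

*Proof.* We may assume that $d$ is finite. Fix $\pi$ and put $W_0=12d/\epsilon^2$. Let $\mathcal P$ be $W_0$ times the convex hull of the matrices $ab^\top$, where $a\in\{-1,1\}^{\mathcal F}$ and $b\in\mathcal C(X)$. The rows $p_f$ of any $p\in\mathcal P$ form a representation of weight at most $W_0$. Write $\bar p=\mathbb E_\pi p_f$.

For $p\in\mathcal P$, a coupling $w$, and $\rho$ with $\|\rho\|_1\le1$, consider

$$\Gamma(p;w,\rho)=\sum_{f,x}M_w(f,x)p_f(x)-\rho(\bar p)+\|\rho\|_1\ .$$

This is linear in $p$ and convex in $(w,\rho)$. Moreover,

$$\max_{p\in\mathcal P}\Gamma(p;w,\rho)=W_0\|M_w-\pi\rho^\top\|_\square+\|\rho\|_1\ .\tag{2}$$

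Suppose that (2) is less than $\gamma$ for some $(w,\rho)$. Then Lemma 4 applies with $\delta=1/W_0$. Since $6\delta/\epsilon=\epsilon/(2d)$, it gives a coupling with $\sigma_1\le\gamma+2\epsilon$ and $\sigma_2<1/d$. This contradicts the definition of $d$.

By the minimax theorem, a single $p\in\mathcal P$ therefore satisfies $\Gamma(p;w,\rho)\ge\gamma$ for all $w$ and $\rho$. Minimizing over $w$ and $\rho$ separately gives

$$\min_f\mathrm{mar}_f(p_f)-\max\{0,\|\bar p\|_\infty-1\}\ge\gamma\ .\tag{3}$$

Let $\bar h$ be $\bar p$ truncated to $[-1,1]$. It is a convex combination of concepts, and $\|\bar p-\bar h\|_\infty=\max\{0,\|\bar p\|_\infty-1\}$. The functions $p_f-\bar p+\bar h$ form a $\pi$-balanced representation of weight at most $2W_0+1\le25d/\epsilon^2$. By (3), each has margin at least $\gamma$. □

The lower bound extends the adversary argument for a fixed distribution. The adversary answers according to the top singular vectors.

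**Theorem 11.** *Let $w$ be a coupling with $\sigma_1(A_w)\le\gamma$ and $\sigma_2(A_w)\le1/d$. Let $0<\tau\le\epsilon$ and $\gamma+2\epsilon\le1$. If a randomized learner reaches accuracy $\gamma+2\epsilon$ with $q$ queries of tolerance $\tau$, then*

$$q+1\ge\epsilon\tau^3d^2/24\ .$$

*This holds even if the queries and the output may take values in $[-1,1]$.*

*Proof.* Put $\pi=w_{\mathcal F}$. Give each $f$ in the support of $\pi$ the distribution $\mathcal D_f=w(f,\cdot)/\pi(f)$, and let $\mu_f=f\cdot\mathcal D_f$.

Write $A_w=\sigma_1uv^\top+B$, where $u$ and $v$ are unit vectors and $\sigma_1(B)\le1/d$. For $h:X\to[-1,1]$, the vector $\tilde h=h\sqrt{w_X}$ has length at most 1, and $\mu_f(h)=(A_w\tilde h)_f/\sqrt{\pi(f)}$. Hence

$$\mu_f(h)=t(f)\beta(h)+e_f(h)\ ,\tag{4}$$

where $t(f)=\sigma_1u_f/\sqrt{\pi(f)}$, $\beta(h)=v^\top\tilde h\in[-1,1]$, and $\mathbb E_\pi e_f(h)^2\le1/d^2$.

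We have $\mathbb E_\pi|t(f)|\le\gamma$. By Markov's inequality, $|t(f)|\le\gamma+\epsilon$ with probability at least $\epsilon/(\gamma+\epsilon)\ge\epsilon$. Cover $[-1,1]$ by at most $3/\tau$ intervals of length $\tau$. We obtain a number $t_0$ and a set $\mathcal F'$ with $\pi(\mathcal F')\ge\epsilon\tau/3$, on which $|t(f)|\le\gamma+\epsilon$ and $|t(f)-t_0|\le\tau/2$.

Call $f$ *exceptional for $h$* if $|e_f(h)|>\tau/2$. For each $h$, the exceptional concepts have $\pi$-mass at most $4/(d\tau)^2$.

Draw the target $f$ from $\pi$ conditioned on $\mathcal F'$, and use the distribution $\mathcal D_f$. The oracle answers $h$ by $t_0\beta(h)$ whenever this is valid, and by $\mu_f(h)$ otherwise.

Fix the learner's random bits, and consider the run in which every answer is $t_0\beta(h)$. Its queries and its output are at most $q+1$ functions, none of which depends on $f$. Suppose that $f$ is exceptional for none of them. By (4) this run is then the actual run, and its output has accuracy at most $\gamma+\epsilon+\tau/2<\gamma+2\epsilon$.

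The success probability is therefore at most $12(q+1)/(\epsilon\tau^3d^2)$, and it has to be at least $1/2$. □

Together the three theorems give our main result.

**Corollary 12.** *Let $0<\gamma<1$ and $d=d_1(\mathcal F,\gamma)$.*

1. *For $0<\epsilon<\gamma/10$, a deterministic learner reaches accuracy $\gamma-10\epsilon$ with $O(d^3\epsilon^{-9}\log^2(2|\mathcal F||X|))$ queries of tolerance $\epsilon^3/(25d)$.*
2. *For $0<\tau\le\epsilon\le(1-\gamma)/2$, every randomized learner needs at least $\epsilon\tau^3d^2/24-1$ queries of tolerance $\tau$ to reach accuracy $\gamma+2\epsilon$.*

*Consequently, the following are equivalent for a family $\{\mathcal F_n\}$ in the distribution independent case:*

- *$d_1(\mathcal F_n,1-\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$;*
- *$\mathrm{bw}_{\mathcal C(X_n)}(\mathcal F_n,1-\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$;*
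- *the family is strongly learnable from correlation queries;*
- *the family is strongly learnable from correlation queries by a randomized learner.*

*Proof.* For part 1, apply Theorems 10 and 9 with $\gamma-2\epsilon$ in place of $\gamma$. Part 2 follows from Theorem 11 by taking the supremum over couplings.

The first condition implies the second by Theorem 10, and the second implies the third by Theorem 9. The third trivially implies the fourth. Finally, decreasing the tolerance never hurts a learner. So the fourth condition implies the first by part 2, applied with $\gamma=1-\epsilon$ and with $\epsilon/4$ in place of $\epsilon$. □

## 6 The Relation of $d_1$ to Other Notions

### 6.1 The Dimension $d_0$

The dimension $d_0(\mathcal F,\gamma)$ of [19] is the largest $d$ for which some $d$ concepts have pairwise correlations that lie in $[-\gamma,\gamma]$ and differ from each other by at most $1/d$. All correlations are taken under one fixed distribution $\mathcal D$.

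Let $w$ be the product of $\mathcal D$ and the uniform distribution on such a system. Then $A_wA_w^\top$ is the correlation matrix divided by $d$. The correlation matrix is a constant matrix plus a matrix of norm at most 3. Hence

$$\sigma_1(A_w)^2\le\gamma+1/d\qquad\text{and}\qquad\sigma_2(A_w)^2\le3/d\ .$$

So the obstacles for a known distribution are product couplings. Hiding the distribution makes every coupling available to the adversary, and by Corollary 12 it has no other effect.

### 6.2 Uniform Approximation

**Observation 13.** Suppose that a representation over $\mathcal H$ has weight $W$ and satisfies $\|p_f-f\|_\infty\le\epsilon$ for all $f$. Then $\mathrm{bw}_{\mathcal H}(\mathcal F,1-2\epsilon)\le2W+1$. Indeed, the functions $p_f-\mathbb E_{g\sim\pi}p_g+\mathbb E_{g\sim\pi}g$ form a $\pi$-balanced representation, and each is within $2\epsilon$ of its concept.

For example, an equality test $[u(f)=v(x)]$ equals $\mathbb E_s\,s(u(f))s(v(x))$ for a uniformly random sign function $s$, so it has weight at most 1. Comparing two $n$-bit integers is a sum of $n$ such tests, one for each possible first differing bit. Weight is subadditive, and over $\mathcal C(X)$ it is submultiplicative under pointwise products. Thus thresholds, intervals, and axis-parallel boxes of constant dimension over $n$-bit integers are all strongly learnable.

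### 6.3 The Dual Class

The dual class $\mathcal F^\top$ has domain $\mathcal F$ and consists of the maps $f\mapsto f(x)$. Merging two points on which all concepts agree multiplies $A_w$ by a matrix with orthonormal columns. This increases no singular value, so repeated columns do not affect $d_1$. Singular values are also invariant under transposition. Therefore

$$d_1(\mathcal F^\top,\gamma)=d_1(\mathcal F,\gamma)\qquad\text{for every }\gamma\ .$$

By Corollary 12, a family and its dual can be learned query-efficiently to the same accuracies, up to an arbitrarily small loss.

## 7 $d_1$ for Families Closed Under Permuting and Fixing Variables

Most syntactically defined classes over $\{-1,1\}^n$ are closed under permuting the variables and under replacing a variable by a constant. Here the result is still regarded as a function of $n$ variables. We determine exactly which such families are learnable. This extends Feldman's lower bound for conjunctions [9], whose construction appears in the second case of the following proof.

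Write $\chi_T(y)=\prod_{i\in T}y_i$. Expectations in this section are over the uniform distribution.

**Lemma 14.** *For every $j\ge1$ there are $k$ and $K_0$ with the following property. From any Boolean function with at least $k$ relevant variables one can obtain, by fixing variables, a function $g$ of $K\le K_0$ variables, all relevant, for which some $\psi:\{-1,1\}^K\to\mathbb R$ satisfies:*

- *$g\psi\ge0$ everywhere;*
- *$\psi$ takes both positive and negative values;*
- *$\mathbb E[\psi\chi_T]=0$ whenever $1\le|T|\le j$.*

*Proof.* Choose $r$ so large that $2^r>2v$, where $v=\sum_{i\le j}\binom ri$. Put $K_0=(j+1)r$.

A function with $k$ relevant variables has sensitivity $\Omega(\log k)$ [17]. So there is an input $z$ at which each of $\Omega(\log k)$ coordinates changes the value when flipped. Color every set of at most $K_0$ of these coordinates by the value obtained when the whole set is flipped. If $k$ is large enough, Ramsey's theorem gives $K_0$ coordinates among which the color of a set depends only on its size.

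Fix all other variables as in $z$. The required properties are invariant under negating variables, so we may assume that $z$ is the all-ones vector. We obtain a function $G(|y|)$, where $|y|$ is the number of entries $-1$ and $G(0)\ne G(1)$.

Suppose first that $G$ changes sign at least $j+1$ times. Choose $t_0<\dots<t_{j+1}$ on which $G$ alternates. The numbers $c_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign, and $\sum_ic_iP(t_i)=0$ for every polynomial $P$ of degree at most $j$. Let $\psi(y)=\pm c_i/\binom{K_0}{t_i}$ when $|y|=t_i$, with the common sign chosen to match $G$, and let $\psi(y)=0$ elsewhere. The average of $\chi_T$ over $\{|y|=t\}$ is a polynomial in $t$ of degree $|T|$. So $\psi$ has the required properties for $g(y)=G(|y|)$.

Otherwise $\{0,\dots,K_0\}$ splits into at least 2 and at most $j+1$ maximal runs on which $G$ is constant. One of them has length at least $r$. Hence there are $r+1$ consecutive values on which $G$ is constant except at one end. Fixing further variables gives a function $g$ of $r$ variables that is constant except at one point. After negations, we may assume that $g$ is $-1$ at the all-ones point and $1$ elsewhere. Put

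$$\psi=v-\sum_{|T|>j}\chi_T\ .$$

At the all-ones point, $\psi=2v-2^r<0$. At every other point $\sum_T\chi_T=0$, so $\psi=v+\sum_{|T|\le j}\chi_T>0$. □

**Theorem 15.** *Let each $\mathcal F_n$ be a class over $\{-1,1\}^n$ that is closed under permuting and fixing variables. The following are equivalent:*

- *$\{\mathcal F_n\}$ is strongly learnable from correlation queries, distribution independently;*
- *$\{\mathcal F_n\}$ is evolvable under all distributions in Valiant's model;*
- *for some constant $k$, every concept of every $\mathcal F_n$ has at most $k$ relevant variables.*

*Proof.* We use the theorem of [7] that a family is evolvable under all distributions exactly when it is learnable from correlation queries in polynomial time under all distributions.

Under the third condition, the learner can query all the $O(n^k)$ functions of at most $k$ variables and output the best. This gives the first two conditions.

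Now suppose that the number of relevant variables is unbounded. By Corollary 12, it suffices to show that $d_1(\mathcal F_n,1-\epsilon)$ is not polynomially bounded.

Fix $j$. Lemma 14 can produce only finitely many functions $g$, so one of them belongs to $\mathcal F_n$ for infinitely many $n$. Scale its $\psi$ so that $\mathbb E|\psi|=1$. Since $\psi$ takes both signs, $|\mathbb E\psi|=1-3\epsilon$ for some $\epsilon>0$ that does not depend on $n$. Also $K>j$, because $\psi$ is not constant.

For large $n$, take a prime $m\ge K$ between $n/(2K)$ and $n/K$. Take $K$ disjoint blocks of $m$ variables, each indexed by $\mathbb F_m$. For a polynomial $P$ over $\mathbb F_m$ of degree at most $j$, let $x_P$ consist of variable number $P(i)$ from block $i$, for $i=1,\dots,K$.

There are $N=m^{j+1}$ such polynomials, and any two of the tuples $x_P$ share at most $j$ variables. So the concepts $f_P(x)=g(x_P)$ are distinct members of $\mathcal F_n$. The functions $\psi(x_P)-\mathbb E\psi$ involve only characters of degree greater than $j$, so they are pairwise orthogonal.

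Define a coupling by $w(f_P,x)=|\psi(x_P)|/(N2^n)$. Let $\pi$ be uniform on the $f_P$, and let $\rho(x)=2^{-n}\mathbb E\psi$. Then $\|\rho\|_1=1-3\epsilon$, and by orthogonality

$$\|M_w-\pi\rho^\top\|_\square=\max_{a_P=\pm1}\mathbb E\Big|\frac1N\sum_Pa_P\big(\psi(x_P)-\mathbb E\psi\big)\Big|\le\sqrt{\frac{\mathbb E\psi^2}{N}}\ .$$

Lemma 4 now gives $d_1(\mathcal F_n,1-\epsilon)=\Omega(n^{(j+1)/2})$ for infinitely many $n$, where $\epsilon$ and the implied constant do not depend on $n$. Since $j$ was arbitrary, no polynomial in $n$ and $1/\epsilon$ bounds $d_1$. □

## 8 Proper vs. Improper Learning

Theorem 9 holds for every query class. We now prove its converse, with no loss in accuracy.

**Theorem 16.** *Let $\gamma\le1$. If $\mathrm{SLC}_{\mathcal F,\mathcal H}(\tau,\gamma)\le q$, then $\mathrm{bw}_{\mathcal H}(\mathcal F,\gamma)\le1+4q/\tau$.*

*Proof.* Given $\rho$ with $\|\rho\|_1\le1$, run the learner for at most $q$ queries and answer each query $h$ by $\rho(h)$. Let $S_\rho$ be the set of queries and $h_\rho$ the output. If there is no output, let $h_\rho\in\mathcal H$ be arbitrary.

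Take $f\in\mathcal F$ and $\mu\in K_f$. Either all the answers are valid for $\mu$, in which case $\mu(h_\rho)\ge\gamma$, or $|\mu(h)-\rho(h)|>\tau$ for some $h\in S_\rho$. Let $G_\rho$ be the set of linear combinations of $S_\rho$ whose coefficients have total absolute value at most $2/\tau$. In both cases,

$$\max_{g\in G_\rho}\big(\mu(h_\rho+g)-\rho(g)\big)\ge\gamma\ .$$

Since $K_f$ is convex, the minimax theorem gives a single $g_f\in G_\rho$ with

$$\mathrm{mar}_f(h_\rho+g_f)-\rho(g_f)\ge\gamma\ .\tag{5}$$

The functions $g_f$ form a representation of weight at most $2q/\tau$.

Now fix $\pi$. Consider the compact convex set of pairs consisting of a convex combination $\bar h$ of $\mathcal H$ and a representation $(g_f)$ of weight at most $2q/\tau$. With $\bar g=\mathbb E_\pi g_f$, the quantity

$$\mathbb E_\pi\,\mathrm{mar}_f(\bar h+g_f)-\rho(\bar g)$$

is concave in the pair and linear in $\rho$. By (5), for every $\rho$ some pair makes it at least $\gamma$. A second application of the minimax theorem gives one pair that works for all $\rho$, that is,

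$$\mathbb E_\pi\,\mathrm{mar}_f(\bar h+g_f)-\|\bar g\|_\infty\ge\gamma\ .$$

The functions $p_f=\bar h+g_f-\bar g$ form a $\pi$-balanced representation. Its weight is at most $1+4q/\tau$, and its average margin is at least $\gamma$. □

**Corollary 17.** *A family $\{\mathcal F_n\}$ is strongly learnable with query classes $\{\mathcal H_n\}$, distribution independently, if and only if $\mathrm{bw}_{\mathcal H_n}(\mathcal F_n,1-\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$. Taking $\mathcal H_n=\mathcal F_n$ characterizes proper learning.*

The proof of Theorem 16 uses only the existence of the sets $S_\rho$ and the hypotheses $h_\rho$. Their existence is what Feldman's parameter CSQD [9] measures. So that parameter, introduced as a lower bound, also gives a polynomial upper bound.

**Example 18.** Let $\mathcal F$ consist of the singletons $f_z(x)=1-2[x=z]$, where $|X|\ge2$. They have an exact representation of weight at most 3. By Observation 13, $\mathrm{bw}_{\mathcal C(X)}(\mathcal F,1)\le7$, in agreement with their known evolvability [8].

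Now take a representation over $\mathcal F$ itself, and put $a(y)=\max_z|\alpha(f_z,f_y)|$. For any $x\ne z$,

$$\mathrm{mar}_{f_z}(p_{f_z})\le\frac{p_{f_z}(x)-p_{f_z}(z)}2=\alpha(f_z,f_z)-\alpha(f_z,f_x)\le a(z)+a(x)\ .$$

Averaging over all pairs of distinct $z$ and $x$ gives $\mathrm{bw}_{\mathcal F}(\mathcal F,\gamma)\ge\gamma|X|/2$. This recovers the exponential gap between proper and improper learning observed in [19].

## 9 Open Problems

The learner of Theorem 9 needs a balanced representation for its current set of candidates, and we give no polynomial time way to find one. It would be useful to identify natural conditions under which this is possible, since they would yield new evolvable classes.

Our lower bounds do not involve $|\mathcal F|$ or $|X|$, whereas the upper bound depends on them logarithmically. We do not know whether a randomized learner can always avoid this dependence.

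Finally, the broader goal raised in [19], a characterization of efficient PAC learning with random classification noise, is not addressed by these results.
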